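\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\p}{\textsc{p}}
\newcommand{\q}{\textsc{q}}
\newcommand{\gp}{\textsc{gp}}
\DeclareMathOperator{\OPT}{OPT}

\title{Covering mixed-integer linear programs with a fixed number of constraints: Approximation without decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Grobben, Moura and Yaman: covering mixed-integer linear programs with fixed charges, variable lower and upper bounds, and a fixed number of demand constraints have a polynomial-time approximation scheme. The original proof determines the structure of optimal solutions, decomposes the problem into knapsack problems with continuous variables, and approximates each of them. We round the linear relaxation of the problem itself. The rounding never costs more than the fixed charges and minimum orders of the rounded suppliers, so nothing needs to be known or guessed about the continuous variables. The only external result used is that linear programs can be solved in polynomial time. We also derive short proofs for the packing variants and an approximate linear programming formulation for any fixed number of constraints.
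\end{abstract}

\section{Introduction}

We consider the following mixed-integer linear program, called~\p:
\begin{align}
\min\;\; & h(x,y):=\sum_{i\in[n]} \bigl(f_i y_i+v_i^T x_i\bigr) \label{objective}\\
\text{s.t.}\;\; & \sum_{i\in[n]} x_i\ge d, \label{demand}\\
& \ell_i y_i\le x_i\le c_i y_i && \forall i\in[n], \label{bounds}\\
& y_i\in\{0,1\} && \forall i\in[n]. \label{binary}
\end{align}
Here $[n]=\{1,\dots,n\}$, each $x_i$ is a vector of $m$ real variables, and vectors are compared componentwise. The data are a positive vector $d\in\Z^m$ and, for each $i\in[n]$, a nonnegative integer $f_i$ and nonnegative vectors $v_i,\ell_i,c_i\in\Z^m$ with $\ell_i\le c_i$. One may think of $i$ as a supplier of $m$ products, with fixed charge $f_i$, unit prices $v_i$, minimum order $\ell_i$ and capacity $c_i$. An instance is feasible exactly when $\sum_i c_i\ge d$. We assume this and write $\OPT$ for the optimal value.

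When $\ell=c$, problem \p\ is the multidimensional knapsack cover problem. The classical way to approximate multidimensional knapsack problems is due to \citet{chandra} and \citet{frieze}: guess the items of an optimal solution that have the largest objective coefficients, solve a linear program for the others, and round. \citet{pritchard} turns this method into a single linear program with integrality gap $1+\epsilon$, and \citet{bringmann} give a faster scheme for the packing case. Among supplier selection models, \citet{eremeev} obtain a fully polynomial scheme for a single demand with lower and upper bounds on the orders, and \citet{kulik} give approximation schemes for splitting an order for a fixed number of goods among sellers.

The main theorem of \citet[Theorem~3.2]{gmy} is that \p\ has a polynomial-time approximation scheme (PTAS) for every fixed $m$. Theirs is the only proof we know of. It first shows, by a series of exchange arguments, that some optimal solution has a pivot supplier for each product, whose price and index decide which bound every other selected supplier meets. It then reformulates \p\ as a disjunction of $\bigO(n^m)$ knapsack cover problems with one continuous variable per dimension, one for each choice of pivots. Finally, it extends the scheme of Frieze and Clarke to these problems.

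\subsection*{Contributions}

We prove the same theorem without the structure theorem, the reformulation, or the intermediate knapsack problem. The observation that makes this possible is that a fractional supplier can be opened by adding the missing fraction of its \emph{minimum} order. This costs at most $f_i+v_i^T\ell_i$, which is also the least that any solution using supplier $i$ pays for it. This one number can therefore play the role of an item cost in the classical method, whatever the values of the continuous variables.

The other two ingredients are known, and we prove what we need of them. The enumeration is that of \citet{chandra} and \citet{frieze}. Lemma~\ref{lem:vertex} is a case of a Shapley--Folkman-type fact about block-structured linear programs; see \citet{vujanic} and \citet{cslovjecsek}.

Sections~\ref{sec:rounding} and~\ref{sec:ptas} contain the entire proof. The next two sections are complements. Section~\ref{sec:packing} treats the packing variants, and Section~\ref{sec:formulation} gives an approximate formulation of \p\ for every fixed $m$, which \citet{gmy} list as a topic for further research. We do not revisit their results specific to $m=1$.

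\section{Rounding the linear relaxation}\label{sec:rounding}

Let $R$ be the polytope defined by \eqref{demand}, \eqref{bounds} and $y\in[0,1]^n$. Define the \emph{entry cost} of supplier $i$ as
\[
a_i=f_i+v_i^T\ell_i\ge 0 .
\]
Since $v_i\ge0$ and $x_i\ge\ell_i y_i$, we have
\begin{equation}\label{lower}
h(x,y)\ge\sum_{i\in[n]}a_i y_i\qquad\text{for all }(x,y)\in R.
\end{equation}
The \emph{rounding} of $(x,y)\in R$ is the point $(\hat x,\hat y)$ given by
\begin{equation}\label{round}
\hat y_i=\lceil y_i\rceil,\qquad \hat x_i=x_i+(\hat y_i-y_i)\,\ell_i\qquad\text{for all }i\in[n].
\end{equation}
Let $D(y)=\{i\in[n]:0<y_i<1\}$ be the set of fractional suppliers.

\begin{lemma}\label{lem:round}
The rounding of any $(x,y)\in R$ is feasible for \p, and $h(\hat x,\hat y)\le h(x,y)+\sum_{i\in D(y)}a_i$.
\end{lemma}
\begin{proof}
The vector $\hat y$ is binary, and \eqref{demand} holds because $\hat x\ge x$. Adding $(\hat y_i-y_i)\ell_i$ throughout \eqref{bounds} gives $\ell_i\hat y_i\le\hat x_i\le c_iy_i+(\hat y_i-y_i)\ell_i\le c_i\hat y_i$. The cost of supplier $i$ grows by exactly $(\hat y_i-y_i)a_i$, which is at most $a_i$ and is zero outside $D(y)$.
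\end{proof}

\begin{lemma}\label{lem:vertex}
Every extreme point $(x,y)$ of $R$ satisfies $|D(y)|\le m$.
\end{lemma}
\begin{proof}
Otherwise the vectors $x_i\in\R^m$, $i\in D(y)$, are linearly dependent, so $\sum_i\lambda_ix_i=0$ for some nonzero $\lambda\in\R^n$ supported on $D(y)$. Scale $\lambda$ so that $|\lambda_i|\le1-y_i$ for all $i$. Form one point by multiplying each pair $(x_i,y_i)$ by $1+\lambda_i$, and another by multiplying it by $1-\lambda_i$. Both operations leave $\sum_ix_i$ unchanged and keep $y$ in $[0,1]^n$. They preserve \eqref{bounds} because the factors are nonnegative. Hence both points lie in $R$. They are distinct, since $\lambda_iy_i\ne0$ for some $i$, and their midpoint is $(x,y)$, a contradiction.
\end{proof}

\section{A polynomial-time approximation scheme}\label{sec:ptas}

Let $\epsilon>0$ and $k=\lceil m/\epsilon\rceil$. Number the suppliers so that $a_1\ge\dots\ge a_n$. We guess the first $k$ suppliers of an optimal solution, or all of them if there are fewer. For $S\subseteq[n]$ with $|S|\le k$, let $r(S)=\max S$ if $|S|=k$ and $r(S)=n$ otherwise, and define
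\[
R(S)=\bigl\{(x,y)\in R:\ y_i=1\text{ for }i\in S,\ \ y_i=0\text{ for }i\in[r(S)]\setminus S\bigr\}.
\]
This is a face of $R$, so its extreme points are extreme points of $R$.

\begin{algorithm}[ht]
\caption{Approximation scheme for \p.}\label{alg}
\begin{algorithmic}[1]
\Require A feasible instance of \p\ with $a_1\ge\dots\ge a_n$, and $\epsilon>0$.
\Ensure A feasible solution of cost at most $(1+\epsilon)\OPT$.
\For{every $S\subseteq[n]$ with $|S|\le k$ and $R(S)\neq\emptyset$}
\State Find an extreme point of $R(S)$ that minimizes $h$, and round it by \eqref{round}
\EndFor
\State \Return the cheapest rounded point
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every fixed $m$ and $\epsilon>0$, Algorithm~\ref{alg} finds a feasible solution of \p\ of cost at most $(1+\epsilon)\OPT$ in polynomial time. Thus \p\ has a PTAS for every fixed $m$.
\end{theorem}
\begin{proof}
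Let $(x,y)$ be an extreme point of any $R(S)$. If $i\in D(y)$, then $i>r(S)$, so $S$ consists of $k$ suppliers that all precede $i$. By \eqref{lower}, $k\,a_i\le\sum_{s\in S}a_s\le h(x,y)$. Lemmas~\ref{lem:round} and~\ref{lem:vertex} now show that the rounding of $(x,y)$ is feasible and that
\begin{equation}\label{gap}
h(\hat x,\hat y)\le h(x,y)+m\,\frac{h(x,y)}{k}\le(1+\epsilon)\,h(x,y).
\end{equation}

Take an optimal solution of \p, and let $S$ consist of its first $k$ selected suppliers, or of all of them if there are fewer. This solution lies in $R(S)$. The extreme point found for $S$ therefore costs at most $\OPT$, and its rounding costs at most $(1+\epsilon)\OPT$.

There are at most $(n+1)^k$ sets $S$, and each requires solving one linear program of polynomial size. Given a polytope described by rational inequalities, one can decide in polynomial time whether it is empty and, if not, find an extreme point minimizing a rational linear function \citep{gls}. Hence the running time is polynomial.
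\end{proof}

\noindent The scheme of \citet{gmy} solves $\bigO(n^{k+m})$ linear programs with $n+m$ variables. Algorithm~\ref{alg} solves $\bigO(n^k)$ linear programs with $n(m+1)$ variables.

\section{An approximation scheme for the packing problems}\label{sec:packing}

Let $\mathcal G$ be a partition of $[n]$ into groups, with a positive integer $t_G$ for each $G\in\mathcal G$. We denote by \gp\ the problem of maximizing $h(x,y)$ subject to \eqref{bounds}, \eqref{binary} and
\[
\sum_{i\in[n]}x_i\le d,\qquad \sum_{i\in G}y_i\le t_G\quad\forall G\in\mathcal G .
\]
With singleton groups, this is the packing variant of \p. It also contains the assignment-type problem \q\ of \citet{gmy}, which has a binary variable $y_{ij}$ for each supplier $i$ and product $j$, subject to $\sum_j y_{ij}\le t_i$. To see this, treat each pair $(i,j)$ as a supplier whose bounds vanish outside product $j$, and group the pairs that share the same $i$.

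Here fractional suppliers are discarded, which may lose more than their entry costs. We therefore cap the profit of the suppliers that are not guessed. For $S\subseteq[n]$ and $\theta>0$, let $R(S,\theta)$ be the linear relaxation of \gp\ with the additional constraints
\begin{equation}\label{cap}
y_i=1\quad\forall i\in S,\qquad f_iy_i+v_i^Tx_i\le\theta y_i\quad\forall i\notin S .
\end{equation}

\begin{lemma}\label{lem:groups}
Every extreme point $(x,y)$ of $R(S,\theta)$ satisfies $|D(y)|\le2m$.
\end{lemma}
\begin{proof}
Let $D=D(y)$, and call a group $G$ \emph{critical} if it meets $D$ and $\sum_{i\in G}y_i=t_G$. Since $t_G$ is an integer, a critical group contains at least two elements of $D$. For $\lambda\in\R^n$ supported on $D$, consider the equations $\sum_i\lambda_ix_i=0$ and $\sum_{i\in G}\lambda_iy_i=0$ for all critical $G$. There are at most $m+|D|/2$ scalar equations. If $|D|>2m$, they have an arbitrarily small nonzero solution. Multiply the pairs $(x_i,y_i)$ by $1\pm\lambda_i$ as in Lemma~\ref{lem:vertex}. This preserves $\sum_i x_i$, the tight group constraints, \eqref{bounds} and \eqref{cap}, and the remaining constraints hold because $\lambda$ is small. Thus $(x,y)$ is the midpoint of two distinct points of $R(S,\theta)$, a contradiction.
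\end{proof}

\begin{theorem}
Problem \gp\ has a PTAS for every fixed $m$.
\end{theorem}
\begin{proof}
Let $k=\lceil4m/\epsilon\rceil$ and $U=\sum_i(f_i+v_i^Tc_i)$, so that $\OPT\le U$. Consider every $S$ with $|S|\le k$ and every $B\in\{1,2,4,\dots\}$ with $B\le2U$. If $R(S,B/k)$ is nonempty, find an extreme point $(x,y)$ of it that maximizes $h$, and set $(x_i,y_i)=0$ for all $i\in D(y)$. The result is feasible. By \eqref{cap} and Lemma~\ref{lem:groups}, the profit lost is at most $2mB/k$. Return the best of these solutions and the zero solution. For fixed $m$ and $\epsilon$, this takes polynomial time.

The value $\OPT$ is an integer, because for fixed binary $y$ an optimal integral $x$ is obtained by filling each product greedily from the lower bounds. If $\OPT=0$, there is nothing to prove. Otherwise one of the values $B$ satisfies $\OPT\le B<2\OPT$. Take an optimal solution, and let $S$ be the set of suppliers that contribute more than $B/k$ to its profit. Then $|S|\le k$, and the solution lies in $R(S,B/k)$. The profit returned is therefore at least $\OPT-2mB/k\ge(1-\epsilon)\OPT$.
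\end{proof}

\section{Approximate formulation for fixed $m$}\label{sec:formulation}

We return to \p\ and the notation of Section~\ref{sec:ptas}. Since \eqref{gap} holds for every $S$, the faces $R(S)$ can be merged into one linear program by the construction of \citet{balas}, as \citet{bienstock} and \citet{pritchard} do for knapsack problems.

\begin{corollary}
For every $\epsilon>0$, problem \p\ has an extended linear programming relaxation with $\bigO\bigl(nm(n+1)^{\lceil m/\epsilon\rceil}\bigr)$ variables and constraints whose value $\zeta$ satisfies $\zeta\le\OPT\le(1+\epsilon)\zeta$. Its constraints depend on the objective only through the order of the entry costs.
\end{corollary}
\begin{proof}
Let $z=(x,y)$, and write the system defining $R(S)$ as $A^Sz\le b^S$. With $S$ ranging over the subsets of $[n]$ of size at most $k$, minimize $h(z)$ subject to
\[
z=\sum_Sz^S,\qquad\sum_S\mu_S=1,\qquad A^Sz^S\le\mu_Sb^S\ \text{ and }\ \mu_S\ge0\quad\forall S .
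\]
If $\mu_S=0$, the bounds on $y$ and \eqref{bounds} force $z^S=0$. Otherwise $z^S/\mu_S\in R(S)$. The projection onto $z$ is therefore the convex hull of $\bigcup_SR(S)$. Every feasible solution of \p\ lies in some $R(S)$, so $\zeta\le\OPT$. The minimum is attained at an extreme point of some $R(S)$, so \eqref{gap} gives $\OPT\le(1+\epsilon)\zeta$.
\end{proof}

\noindent For $m=1$ and fixed $\epsilon$, the formulation of \citet{gmy} has size $\bigO(n^3)$, which is asymptotically smaller than ours when $\epsilon$ is small.

\section{Conclusion and further research}

The approximation scheme for \p\ rests on two facts: an extreme point of the linear relaxation has at most $m$ fractional suppliers, and each of them can be opened for no more than its entry cost. With these, the mixed-integer problem needs essentially no more argument than its pure binary special case. The formulation of Section~\ref{sec:formulation} uses the order of the entry costs, and it would be interesting to know whether a polynomial-size formulation can give the same guarantee for all nonnegative objectives at once.

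\end{document}
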